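# Identifying Networks of Beliefs from Equilibrium Behavior

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networks of influence diagrams describe an agent through mental models that refer to one another, possibly in cycles and without a common prior. This paper determines how much of such a network of beliefs is reflected in the agent's *behavior*: the actions that are optimal for her in some equilibrium, in each simultaneous-move game with finitely many actions. For networks whose beliefs have densities, which include all finite and countable networks, the answer is everything except private coin flips. Two such networks produce the same behavior if and only if they are isomorphic once these flips are removed. The statement fails without densities. For finite networks, deciding equivalence is graph-isomorphism complete, and we find the coarser invariant that strict equilibria reveal. Finally, for a fixed number of agents, a network with at most $n$ blocks and probabilities that are multiples of $1/D$ can be learned exactly, up to coin flips, from yes/no questions about behavior. The time is polynomial in $n$, $D$ and the numbers of states and automata.

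**Categories and Subject Descriptors:** I.2 [Computing Methodologies]: Artificial Intelligence

**General Terms:** Theory, Algorithms

**Keywords:** Game theory, Opponent modeling, Type spaces, Exact learning

## 1. INTRODUCTION

A model of a strategic agent says what she thinks of her opponents, what she thinks they think of her, and so on. None of this can be seen directly. Anyone who builds such models must therefore ask when two of them say the same thing, and which of their parts could be recovered from the agent's decisions.

Gal and Pfeffer [10, 11] proposed *Networks of Influence Diagrams* (NIDs) as a language for these models. A NID is a graph of mental models, called blocks, whose beliefs may conflict and may form cycles. Their paper [10] closes by asking for a general method of learning NIDs. Before we can give one, we need to know what there is to learn.

The classical answer would be the agent's hierarchy of beliefs, obtained by unrolling the graph into a tree. But a NID is solved by giving one strategy to each block. When two chains of reasoning arrive at the same block, they must arrive at the same strategy, and unrolling loses this fact. The behavioral content of a network thus lies somewhere between its hierarchy and the network itself.

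We show that it is the network itself, with one exception. A block can be split into copies according to a private coin whose odds everyone agrees on, and this never changes behavior. For networks with densities, *every other difference* changes the behavior of the one agent being observed, in some game with finitely many actions. This holds for any finite number of agents, with or without a common prior, and for discrete as well as continuous sets of blocks. Since networks without automata are Harsanyi type spaces, the result also says exactly what Bayesian equilibrium reveals about a type in such a space.

Sections 2 and 3 define networks and their equilibria. Section 4 proves the identification theorem, shows that the density assumption cannot be dropped, and treats strict equilibria of finite networks. Section 5 gives an algorithm that reconstructs a finite network from questions of the form "is this action optimal for you in some equilibrium of this game?"

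### 1.1 Hierarchies and Information Structures

For rationalizability, the behavioral content of a type is known. Dekel, Fudenberg and Morris [6, 7] show that interim correlated rationalizability reveals exactly the hierarchy of Mertens and Zamir [16]. Ely and Pęski [8] find the corresponding object for independent rationalizability with two players. Gossner and Veiel [13] study representations adapted to a given game. In AI, minimal models have been studied for interactive influence diagrams [21] and for graphs of beliefs about rationality [20].

It is also known that hierarchies do not determine equilibria [8, 9, 15]. Sadzik [19] characterizes equilibrium behavior through hierarchies of beliefs about additional, payoff-irrelevant signals. The closest results to ours concern finite information structures with a common prior, compared through the joint outcomes of all players. Gossner [12] characterizes this comparison by faithful translations of signals, and Lehrer, Rosenberg and Shmaya [14] characterize equivalence by mutual garbling.

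Our simulations adapt these translations, and the finite common-prior case of Theorem 1 is best read as a version of those results. What we add is a canonical form that needs neither finiteness nor a common prior and is determined by a single agent's behavior, together with its limits and a learning algorithm.

## 2. NETWORK SYNTAX

Fix agents $1,\dots,N$ with $N\ge2$, a standard Borel space $\Theta$ of *states*, and for each agent $i$ a finite, possibly empty set $Z_i$ of *automata*. An automaton is a way of acting without reasoning, such as following an expert.

A *network* $T$ has a standard Borel space $T_i$ of *blocks* for each agent. Each block $t\in T_i$ has a *belief* $\beta_t$, depending measurably on $t$, which is a probability distribution on
$$\Omega_i=\Theta\times\prod_{j\ne i}(T_j\cup Z_j).$$
There is also a *root* $r$, with a belief $\beta_r$ on $\Omega_1$. The root stands for the real agent 1, and is not counted as a block.

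### 2.1 From NIDs to Networks

Consider a NID in which each agent makes one decision, the decisions are simultaneous and have no informational parents, and no decision influences the state or a MOD variable. Let utilities depend on the state and the actions. Blocks that disagree about utilities are then blocks that disagree about the state. Each pair of a NID block and an agent gives one of our blocks, or an automaton if the decision is a chance node. The root is a copy of agent 1's real-world block. Conflicting and cyclic beliefs need no special treatment.

Self-modeling is covered whenever it terminates. By equation (2) of [10], an agent's actual play is found by following her own MOD variable until the decision is taken or an automaton is reached. If this happens with probability one, actual play is a mixture of best-response strategies and automata, with weights that do not depend on the game. We substitute these mixtures into the beliefs of the other agents. Our results concern the network of beliefs so obtained, and not the factorization of a belief inside a block.

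### 2.2 Weights and Densities

A network has a natural measure, generated by a random chain of reasoning. Let $X_0=r$. Given $X_{k-1}$, draw a tuple $\omega^k$ from its belief, and let $X_k$ be the coordinate of $\omega^k$ belonging to a uniformly chosen other agent. Stop on reaching an automaton. The *weight* of a set $H$ of states, blocks and automata is
$$\nu(H)=\sum_{k\ge1}2^{-k}\,\mathbb E[\text{number of coordinates of }\omega^k\text{ in }H].$$
The words "null" and "almost every" refer to $\nu$. The root and almost every block give probability zero to any fixed null set. Induction on $k$ gives the following principle.

**(P)** *Let $H$ be a Borel set of blocks. If the beliefs of the root and of almost every block in $H$ involve, with probability one, only blocks in $H$, then almost every block is in $H$.*

Let $\nu^i$ be the product measure on $\Omega_i$ whose factors are the restrictions of $\nu$. The network *has densities* if
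$$\beta_r=f_0\,\nu^1,\qquad \beta_t=f_i(t,\cdot)\,\nu^i\quad\text{for almost every }t\in T_i,$$
for measurable functions $f_0,\dots,f_N$.

This holds whenever all beliefs are absolutely continuous with respect to the products formed from some $\sigma$-finite measure $\lambda$ on states, blocks and automata. Indeed, in that case $\nu\ll\lambda$, and the two measures are equivalent off the $\nu$-null set where $d\nu/d\lambda=0$. So countable networks have densities, as do the usual models in which agents observe the state with independent Gaussian noise.

A network is *finite* if it has finitely many blocks and states. In a finite network we discard null blocks, so that every block is reachable from the root. Two networks are *isomorphic* if, after null sets are discarded, a Borel bijection between their blocks preserves agents and all beliefs, including that of the root.

### 2.3 Twins and Clones

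Two blocks of an agent are *twins* if they have the same belief. Twins need not be interchangeable, because other blocks may disagree about which of them is in use.

In a finite network, twins $t,\tilde t$ are *clones* if there is a constant $c>0$ with the following property. In every belief, including the root's, each tuple containing $t$ is $c$ times as likely as the same tuple with $\tilde t$ in its place. Everyone then regards the choice between $t$ and $\tilde t$ as a private coin flip. The definition of weight gives $c=\nu(t)/\nu(\tilde t)$, so clones are exactly the blocks that the densities cannot tell apart.

This description extends to every network with densities. The *signature* $\rho(t)$ of $t\in T_j$ is the list of functions obtained by setting agent $j$'s variable to $t$ in each of $f_0,\dots,f_N$ that has such a variable. Outside a null set, $\rho$ is a measurable map into a product of separable $L^1$ spaces. Clones are blocks with equal signatures. We let $\rho$ fix states and automata.

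Taking the conditional expectation of $f_i$ given $\rho$ in any one variable leaves $f_i$ unchanged, since its section in that variable is a function of $\rho$. Doing this for each variable in turn gives
$$f_i=\bar f_i\circ\rho\quad\text{almost everywhere}\tag{1}$$
for some functions $\bar f_i$. The *reduced network* $\bar T$ has the signatures as its blocks. Its beliefs are given by the densities $\bar f_i$ with respect to the image $\bar\nu$ of $\nu$. For a finite network, we simply merge clones and add their probabilities.

## 3. EQUILIBRIUM CONDITIONS

A *game* $G$ specifies a finite action set for each agent, bounded measurable utilities depending on the state and the actions, and a mixed action for each automaton. An *equilibrium* of $G$ on $T$ measurably assigns a mixed action to each block, so that almost every block uses only best responses to its belief. The *behavior* $B(T,G)$ is the set of actions that are best responses for the root in some equilibrium. Networks $T$ and $T'$ are *equivalent* if $B(T,G)=B(T',G)$ for every $G$.

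To illustrate, take two agents, one state and no automata. Arrange the blocks in a ring, alternating between the agents, with each block certain of the next and the root certain of the first. All such rings describe the same hierarchy. Let the agents play rock-paper-scissors, and offer agent 1 an even-money side bet that her opponent plays rock. On a ring of two blocks, play is uniform and the root declines. A ring of six has an equilibrium in which the blocks play rock, scissors, paper, rock, scissors, paper, and the root accepts.

The larger ring can also imitate the smaller one. In general, let $K$ be a probability kernel taking each block of $T'$ to a random block of $T$ of the same agent. We apply $K$ to a tuple independently in each coordinate, leaving states and automata fixed. We say that $T'$ *simulates* $T$ through $K$ if $\beta'_rK=\beta_r$ and
$$\beta'_{t'}K=\beta_t\quad\text{for almost every }t'\text{ and }K(t',\cdot)\text{-almost every }t.\tag{2}$$

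**LEMMA 1.** *If $T'$ simulates $T$ through $K$, then $\nu'K=\nu$, and $B(T,G)\subseteq B(T',G)$ for every game.*

*Proof.* If $K$ carries the law of $X'_{k-1}$ to that of $X_{k-1}$, then by (2) it does the same for the $k$th tuple, and hence for $X'_k$. Induction gives $\nu'K=\nu$.

Let $\sigma$ be an equilibrium on $T$. Let each $t'$ draw $t$ from $K(t',\cdot)$ and play $\sigma(t)$. By (2), $t'$ faces the same distribution of states and actions as $t$. Since $\nu'K=\nu$, the drawn block almost surely plays a best response. This is an equilibrium on $T'$, and the two roots face the same distribution. ∎

**LEMMA 2.** *A network $T$ with densities is equivalent to $\bar T$. Outside a null set, $\bar T$ has no clones.*

*Proof.* By (1), $T$ simulates $\bar T$ through $\rho$. In particular, $\bar\nu$ is the weight of $\bar T$. Let $L(\bar t,\cdot)$ be the conditional distribution of $\nu$ given $\rho=\bar t$. Applying $L$ to the belief of $\bar t$ gives the measure with density $\bar f_i(\bar t,\rho(\cdot))$. By (1), this is $\beta_t$ for almost every $t$ with signature $\bar t$. So $\bar T$ simulates $T$, and Lemma 1 gives equivalence.

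Finally, (1) shows that the signature of $\rho(t)$ in $\bar T$ determines the signature of $t$ in $T$, which is $\rho(t)$ itself. ∎

In the games constructed below, each automaton plays an action reserved for it. Reserved actions have such low utility that no block or root uses them. Utilities can therefore depend on whether an opponent is a given automaton.

## 4. IDENTIFYING NETWORKS

We first prove a converse to Lemma 1. The games in the proof ask each block to describe itself, and to bet on the descriptions given by others. The passage to the limit uses densities in the manner of Milgrom and Weber [17].

**LEMMA 3.** *If $T'$ has densities and $B(T,G)\subseteq B(T',G)$ for every game, then $T'$ simulates $T$.*

*Proof.* **Questions.** We define inductively a countable set $Q_i$ of yes/no questions for each agent, together with their truthful answers in $T$.

- A *free question* asks whether the block lies in a given member of a fixed countable family of Borel sets separating the points of $T_i$. The root answers no.
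- A *bet* is a pair $(E,q)$ with $q$ rational. The event $E$ requires the state to lie in a given member of a fixed countable algebra generating the Borel sets of $\Theta$. It requires each other agent either to be a given automaton, or to be a block giving specified answers to finitely many earlier questions. A block or root truthfully answers yes if its probability of $E$, under truthful answers, is at least $q$.

Truthful answers give a Borel injection of $T_i$ into $\{0,1\}^{Q_i}$. Its image is Borel, and we identify $T_i$ with it. The events $E$ determine probability distributions over states, automata and answer sequences.

**Games.** Choose increasing finite sets of questions that exhaust all questions, each containing the questions mentioned by its bets. In the game $G_m$, each agent answers her questions in the $m$th set. She receives $\mathbf 1_E-q$ for each bet $(E,q)$ answered yes, and nothing else.

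Truthful answering is an equilibrium on $T$, and the root's truthful answers are a best response. By assumption, those same answers are a best response for the root of $T'$ in some equilibrium $\sigma^m$.

**The limit.** For each specification of finitely many answers, consider its probability under $\sigma^m(t')$ as a function of $t'$. Along a diagonal subsequence, all these functions converge weak\* in $L^\infty(\nu')$. The limits are consistent almost everywhere, so they define a kernel $K$ from blocks of $T'$ to answer sequences. Write $\mu_{t'}=\beta'_{t'}K$, and likewise $\mu_r$ for the root.

If uniformly bounded functions of separate variables converge weak\*, so does their product on the product space. This is immediate when testing against rectangles, and follows for all integrable functions by approximation. Since $T'$ has densities, the probability that $t'$ assigns to $E$ under $\sigma^m$ converges to $\mu_{t'}(E)$. This holds for the root and for almost every block.

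If $\mu_{t'}(E)<q$, then $t'$ answers no to $(E,q)$ for all large $m$. By dominated convergence, it also answers no under $K$, for almost every such $t'$. The case $\mu_{t'}(E)>q$ is symmetric. Thus, for almost every $t'$, an answer sequence drawn from $K(t',\cdot)$ almost surely satisfies, for all bets,
$$\text{yes to }(E,q)\Rightarrow\mu_{t'}(E)\ge q,\qquad \text{no to }(E,q)\Rightarrow\mu_{t'}(E)\le q.\tag{3}$$
If this sequence is a block $t$ of $T$, letting $q$ vary in (3) gives $\mu_{t'}=\beta_t$. The root's truthful answers also satisfy (3), so $\mu_r=\beta_r$.

It remains to show that the sequences are blocks of $T$. Let $H$ be the set of $t'$ for which this holds with probability one. Since $\mu_r=\beta_r$, the root's belief involves only blocks in $H$. Almost every $t'\in H$ has $\mu_{t'}=\beta_t$ for some $t$, so its belief too involves only blocks in $H$. By (P), almost every block is in $H$. Hence $K$ satisfies (2). ∎

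A simulation may discard information. The main step is to show that nothing is discarded when there are simulations in both directions. We use the equality case of Jensen's inequality, as in the theory of sufficient statistics [5]. The canonical weight $\nu$ takes the place of the missing common prior. The resulting statement parallels the uniqueness theorem for graph limits [2], where points with equal sections are also merged.

**THEOREM 1.** *Two networks with densities are equivalent if and only if their reduced networks are isomorphic.*

*Proof.* Isomorphic networks simulate each other, so Lemmas 1 and 2 give one direction. For the other, let $T$ and $T'$ be equivalent. By Lemma 3, each simulates the other.

Let $\varphi(x)=1/(1+x)$, which is bounded and strictly convex on $[0,\infty)$. Define the finite number
$$J(T)=\int\varphi(f_0)\,d\nu^1+\sum_{i=1}^N\int_{T_i}\int\varphi(f_i(t,\omega))\,d\nu^i(\omega)\,d\nu(t).$$

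Let $T'$ simulate $T$ through $K$, and put $\gamma(dt',dt)=\nu'(dt')K(t',dt)$. On states and automata, $\gamma$ is concentrated on the diagonal. By Lemma 1, its marginals are $\nu'$ and $\nu$. Let $\gamma^i$ be the corresponding product measure on pairs $(\omega',\omega)$ of tuples.

For $\gamma$-almost every pair $(t',t)$ of blocks of agent $i$, equation (2) says that for every measurable $E\subseteq\Omega_i$,
$$\int\mathbf 1_E(\omega)f_i(t,\omega)\,d\gamma^i=\int\mathbf 1_E(\omega)f'_i(t',\omega')\,d\gamma^i.$$
That is, $f_i(t,\omega)$ is the conditional expectation of $f'_i(t',\omega')$ given $\omega$. The same holds for $f_0$ and $f'_0$. Jensen's inequality gives $J(T)\le J(T')$.

The opposite simulation gives $J(T')\le J(T)$. So equality holds, and strict convexity forces
$$f_0(\omega)=f'_0(\omega'),\qquad f_i(t,\omega)=f'_i(t',\omega')\tag{4}$$
almost everywhere with respect to the products of $\gamma$.

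A function of variables in $T$ can be regarded as a function of paired variables. This defines a linear isometry $\iota$ from the signature spaces of $T$ into $L^1$ spaces built from $\gamma$. Define $\iota'$ likewise for $T'$. By (4) and Fubini's theorem,
$$\iota(\rho(t))=\iota'(\rho'(t'))\quad\text{for }\gamma\text{-almost every }(t',t).$$
Hence $\psi=\iota^{-1}\iota'$ is a Borel bijection between sets of full weight in $\bar T'$ and $\bar T$, and $\psi(\rho'(t'))=\rho(t)$ for $\gamma$-almost every pair. It carries $\bar\nu'$ to $\bar\nu$. By (1) and (4) it preserves the densities, and so it preserves all beliefs. ∎

**COROLLARY 1.** *If $T$ is finite, then $\bar T$ is, up to isomorphism, the unique smallest finite network equivalent to $T$. For finite networks with explicitly listed rational probabilities, $\bar T$ is computable in polynomial time, and deciding equivalence is graph-isomorphism complete. Hardness holds with two agents, one state and no automata.*

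*Proof.* Every finite network equivalent to $T$ becomes a copy of $\bar T$ when its clones are merged. Clones are found by comparing blocks in pairs. Equivalence is then isomorphism of explicitly listed finite structures, which reduces to graph isomorphism.

For hardness, take a connected simple graph with at least three vertices. Its vertices are agent 1's blocks and its edges are agent 2's. A vertex believes in a uniformly chosen incident edge, an edge in a uniformly chosen endpoint, and the root in a uniformly chosen edge. There are no twins. By Theorem 1, two such networks are equivalent exactly when the graphs are isomorphic. ∎

All the networks in this reduction have the same hierarchy. One agent's equilibrium behavior can thus encode an arbitrary graph, even when the game is commonly known.

### 4.1 Networks without Densities

**PROPOSITION 1.** *There are two equivalent, non-isomorphic networks, neither of which has twins.*

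*Proof.* Let $F$ be the free group on $a,b$. Let it act by shifts on $Y_k=\{1,\dots,k\}^F$, with the uniform product measure. We use two published facts. There is a measure-preserving equivariant map $Y_2\to Y_4$ (Ornstein and Weiss [18]). The two actions are not measurably conjugate (Bowen [3]). Merging letters in pairs also gives a measure-preserving equivariant map $Y_4\to Y_2$.

Take two agents and states $\{e,a,b\}$, where $e$ is the identity. For $k=2,4$, let each agent's blocks be a copy of $Y_k$. Block $x$ believes that the state $g$ is uniform and the opponent's block is $gx$. The root believes that the state is $e$ and the opponent's block has the product distribution.

The two maps are simulations, so the networks are equivalent by Lemma 1. The belief of $x$ at state $e$ determines $x$, so there are no twins.

Suppose there were an isomorphism. The root's belief would force it to preserve the product measure. State $e$ would force it to act identically on the two agents' blocks, and states $a,b$ would force it to be equivariant. This contradicts Bowen's theorem. ∎

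### 4.2 Strict Equilibria and Cyclic Beliefs

The games of Lemma 3 contain ties, and one may ask what can be seen without them. The *strict behavior* of a finite network is defined like its behavior, except that every block and the root must have a unique best response. Let $T^\circ$ be the result of merging twins in $T$ repeatedly, until none remain.

**THEOREM 2.** *Finite networks $T,T'$ have the same strict behavior in every game if and only if $T^\circ$ and $T'^\circ$ are isomorphic. They are also isomorphic if, for every choice of action sets and automaton strategies, $B(T,G)=B(T',G)$ for a dense set of utilities.*

*Proof.* Twins play alike in a strict equilibrium, so merging them preserves strict behavior. This proves the "if" part.

For the rest, fix $\delta>0$. Consider distributions on $\Theta\times\prod_{j\ne i}(T^\circ_j\cup Z_j\cup\{*\})$. Let agent $i$'s actions be a finite $\delta$-dense set of these, in the Euclidean norm, containing all her beliefs in $T^\circ$, including the root's. An announcement is read as the block of $T^\circ$ holding that belief, or as $*$ if there is none. Announcing $p$ earns the quadratic score [4], $2p(\omega)-\|p\|^2$, where $\omega$ consists of the state and the readings of the others. Under a belief $\mu$, its expectation is $\|\mu\|^2-\|p-\mu\|^2$.

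Truth-telling is strict on $T^\circ$, in this game and in all nearby games. Under either hypothesis, then, there is a game whose utilities are within $\delta^2$ of these, in which announcing $\beta^\circ_r$ belongs to the behavior of $T'$. In the corresponding equilibrium, every best response is within $\sqrt3\,\delta$ of the announcer's actual belief about readings.

Let $K_\delta(t',\cdot)$ be the distribution of the reading of $t'$, and take a limit point $K$ as $\delta\to0$. Then $\beta'_rK=\beta^\circ_r$, and $K(t',t)>0$ implies $\beta'_{t'}K=\beta^\circ_t$. By (P), $*$ is never used. So $T'$ simulates $T^\circ$.

Since $T^\circ$ has no twins, $K$ is a function, and it sends twins to the same block. It therefore descends, one merge at a time, to a deterministic simulation of $T^\circ$ by $T'^\circ$. This map is onto by Lemma 1. By symmetry there is also a map onto $T'^\circ$ from $T^\circ$. Both are bijections, and so isomorphisms. ∎

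In particular, finite networks without twins are identified by any dense set of games.

The theorem also isolates the role of cycles. If $T$ is acyclic, so is $T^\circ$, and no two blocks of $T^\circ$ share a hierarchy. Otherwise, choose such a pair whose greater height is least. The blocks they refer to have distinct hierarchies, so the pair would be twins. Thus the strict equilibria of a finite acyclic network reveal only its hierarchy. Those of a cyclic network can reveal any of the graphs in Corollary 1.

## 5. LEARNING NETWORKS

We now reconstruct an unknown finite network. A *query* presents a game $G$ in normal form and an action $a$, and asks whether $a\in B(T,G)$. This is a membership query in the sense of Angluin [1]. One may think of recommending $a$ to an agent who accepts any advice that she can justify by an equilibrium of her model.

Observing one arbitrarily selected equilibrium per game would not be enough. By Lemma 1, the ring of six blocks could always play like the ring of two.

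**THEOREM 3.** *Fix the number of agents. There is a deterministic algorithm with the following property. Given $n$, $D$, and query access to a finite network $T$ with at most $n$ blocks whose probabilities are multiples of $1/D$, it outputs a network isomorphic to $\bar T$. Its running time, including the writing of all games, is polynomial in $n$, $D$ and the numbers of states and automata.*

Merging clones preserves both the hypotheses and the answers, so we assume $T=\bar T$. The difficulty is that a block can impersonate several blocks by randomizing. The algorithm builds tests that make such impersonation impossible.

### 5.1 Tests

A *test* gives each agent finitely many *labels*, partitioned into *classes*. An *event* for agent $i$ is the product of a set of states with, for each other agent, a set of labels and automata. Each class, and the root, has a *guard*. This is a list of conditions of the form $\Pr(E)\le k/D$ or $\Pr(E)\ge k/D$, with $0\le k\le D$.

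A *solution* assigns to each block of $T$ a class and a distribution over the labels of that class, so that each block and the root satisfies its guard.

Our tests will also be *separated*. This means that there are a number $\eta>0$ and scores $u_c$, each a linear combination of indicators of events, with the following property. For distinct classes $c,c'$ of one agent, $\mathbb E[u_c-u_{c'}]\ge\eta$ under every belief that satisfies the guard of $c$. In particular, no belief satisfies both guards.

**LEMMA 4.** *Whether a separated test has a solution can be decided with polynomially many queries, on a game of size polynomial in the size of the test.*

*Proof.* Write each condition as $\mathbb E[g]\le0$, where $g=\pm(\mathbf 1_E-k/D)$. An agent may play a label of class $c$, earning $u_c$. She may instead play an *objection* $(c,g)$, earning $u_c+\eta g$. Here $g$ is either a condition in the guard of $c$ or the indicator $g_0$ that some other agent objects. An agent with no classes has a single objection.

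Agent 1 also makes a second choice, which affects nobody else. She can *accept*, adding $0$ to her utility, or add $g$, where $g$ is $g_0$ or a condition in the root's guard.

Given a solution, let the blocks play its labels, and make their second choices optimally. A block's own objections gain nothing. By separation and $g\le1$, neither do the labels and objections of other classes. This is an equilibrium in which accepting is optimal for the root.

Conversely, suppose accepting is optimal for the root in some equilibrium. Then the root's guard holds, and the blocks it refers to never object. A block that plays a label satisfies that label's guard, and the blocks it refers to never object. By reachability, all blocks play only labels. By separation, each uses a single class. This is a solution.

It therefore suffices to query each action of agent 1 that includes accepting. ∎

We start with one class and one label per agent, empty guards, zero scores and $\eta=1$. Besides adding conditions to guards, we use four operations. Whenever labels are duplicated, existing events treat the copies alike. Every solution of a new test therefore projects to a solution of the old one.

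**Adding a bit.** Replace every label $\ell$ by $(\ell,0)$ and $(\ell,1)$ in the same class. Any solution extends, with each block setting the bit with any probability it likes.

**Splitting a class.** Given an event $E$ and $k<D$, replace $c$ by two copies $c_0,c_1$. Add $\Pr(E)\le k/D$ to the guard of $c_0$, and $\Pr(E)\ge(k+1)/D$ to that of $c_1$. Use the scores
$$u_{c_0}=u_c,\qquad u_{c_1}=u_c+\frac\eta2\Big(\mathbf 1_E-\frac{k+1/2}{D}\Big).$$
The new test is separated with margin $\eta/(4D)$.

**Requiring occupation.** Let $H_0$ be a set of classes. For $d=1,\dots,n$, split each class outside $H_{d-1}$ on the event "no other agent shows a label of $H_{d-1}$", with $k=D-1$. Let $H_d$ consist of $H_{d-1}$ and the new copies $c_0$. Finally, require the root to give probability at most $1-1/D$ to the same event for $H_n$.

Each block has a single class, so all these probabilities are multiples of $1/D$, and every solution extends through the splits. A block lands in $H_d$ exactly when it reaches a block in $H_0$ in at most $d$ steps. So the root's new condition holds exactly when some block lies in $H_0$. The number of classes grows by a factor of at most $n+1$.

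**Pruning.** Delete labels one at a time, as long as a solution remains, and drop classes with no labels. Afterwards every label is used in every solution. In particular there are at most $n$ classes.

There are also at most $n(e+1)$ labels, where $e$ is the number of events in the guards. Indeed, a block's distribution matters only through the probabilities of $e$ sets of labels. By Carathéodory's theorem, $e+1$ labels per block suffice to reproduce them.

We prune the initial test, and every test that we adopt.

### 5.2 Separating Beliefs

A *probe* on a bit $w$ is an event that fixes the state, and requires each other agent either to be a given automaton or to show $w=1$.

For each class $c$, probe $E$ and $k<D$, form a candidate test as follows. Add a new bit $w$, split $c$ on $E$ at $k$, and require each of the two halves to be occupied. If some candidate has a solution, adopt it and repeat. The number of classes grows each time, so there are at most $n$ rounds.

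When this stops, *in every solution, the blocks of each class are twins.* For suppose two blocks in a class give different probabilities to a tuple $\omega$. Set $w=1$ exactly on the blocks in $\omega$, and take the probe that matches $\omega$. Each block $t$ of the class gives this probe probability $\beta_t(\omega)$, a multiple of $1/D$. So some candidate has a solution.

### 5.3 Separating Twins

Twins cannot be told apart by what they believe, so we use what is believed about them. We maintain a partition of each class's labels into *cells*, such that in every solution each block uses a single cell. Initially the cells are the classes.

Fix a cell $C$ of agent $j$. An *observer* is a class of another agent, or the root if $j\ne1$. By Section 5.2, each observer has a single belief in any given solution.

Add three bits $m,w,w'$. Choose observers $Y,Y'$, possibly equal, with a probe on $w$ for $Y$ and a probe on $w'$ for $Y'$. In these probes, replace the requirement on agent $j$ by "shows a label of $C$ with $m=1$". Let $a,a'$ be the probabilities that $Y,Y'$ give to the resulting events. Define $b,b'$ likewise with $m=0$. For every observer $X$, let $s_X$ be its probability that $j$ shows a label of $C$ with $m=1$. Put
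$$\Psi=\big(ab'-a'b,\ a,\ b,\ a',\ b',\ (s_X)_X\big).$$

Fix a solution of the old test, and let $m(t),w(t),w'(t)\in[0,1]$ be the probabilities with which block $t$ sets the new bits. For a block $z$ in $C$, let $A(z)$ be the probability that $Y$ gives to its probe with agent $j$ required to be $z$. Define $A'(z)$ likewise. Then
$$ab'-a'b=\sum_{z\in C}m(z)\Big(A(z)\sum_{y\in C}A'(y)-A'(z)\sum_{y\in C}A(y)\Big).\tag{5}$$
Here $A$ depends only on $w$, and $A'$ only on $w'$. Every coordinate of $\Psi$ is therefore affine in each of the variables $m(t),w(t),w'(t)$ separately. It follows that $\Psi$ is the average of its values when these variables are independently rounded to $0$ or $1$.

This has two consequences. First, the lexicographic maximum $\Psi^*$ over all solutions is attained with deterministic bits. All its coordinates after the first are thus multiples of $1/D$. We can find $\Psi^*$ by testing the $(D+1)^4$ values of $(a,b,a',b')$, and then maximizing the $s_X$ one at a time. Each trial only adds conditions to guards. Second, if a solution attains $\Psi^*$, so does each of its roundings that has positive probability.

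Suppose that, for some choice of cell, observers and probes, the first coordinate of $\Psi^*$ is positive. We then adopt the test that requires $\Psi=\Psi^*$.

In every solution of this test, $m$ is deterministic on $C$. For suppose $0<m(z)<1$. Some observer $X$ refers to $z$, so two roundings that differ only at $m(z)$ have different values of $s_X$, although both attain $\Psi^*$. Moreover, $m$ is not constant on $C$, since (5) would then vanish. We may therefore divide $C$ into two occupied cells according to $m$. We repeat this step for as long as possible, which is at most $n$ times.

When this stops, *in every solution, each cell holds exactly one block.* For suppose a cell $C$ holds two. They are twins, and they are not clones because $T$ is reduced. List, for each of them, the probabilities that all beliefs give to the tuples containing it. The two lists are nonzero and not proportional, so some two positions give a nonzero $2\times2$ determinant.

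Choose observers, probes and deterministic bits $w,w'$ to match these two positions. Then $A$ and $A'$ are linearly independent nonnegative vectors on $C$. The coefficients of the $m(z)$ in (5) sum to zero and do not all vanish, so one is positive. Setting $m=1$ only at that block makes (5) positive, and the process would not have stopped.

### 5.4 Reading Off the Network

For the root and for each class, consider in turn each tuple of a state with one cell or automaton per other agent. Try the $D+1$ possible probabilities of this tuple, and add to the guard one that leaves the test solvable.

The final test has a solution, which matches cells bijectively with the blocks of $T$. The recorded numbers are the beliefs under this matching, so they define a network isomorphic to $T$.

For the running time, there are at most $2n$ rounds, each with polynomially many candidates. A round adds $O(n)$ events and at most $(n+1)^3$ splits. Pruning thus keeps the number of labels polynomial, and all scores have polynomially many bits. The last step adds polynomially many events because $N$ is fixed. Lemma 4 completes the proof of Theorem 3. ∎

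## 6. CONCLUSION

We have shown that a network of beliefs with densities is determined, up to private coin flips, by the equilibrium behavior of a single agent. For finite networks this yields a unique smallest model and places equivalence at the complexity of graph isomorphism. It also leads to a learning method that handles cyclic and conflicting beliefs.

Several questions remain. The learning algorithm needs exact answers about which actions are possible in equilibrium, and we have not treated noisy answers. Its running time is polynomial in $D$, and we do not know whether $\log D$ is achievable. Without densities, Proposition 1 shows that isomorphism is the wrong invariant, and we do not know the right one.
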